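# The π/2 Law of One-Bit Over-the-Air Aggregation: Error Feedback Is Asymptotically Optimal for Gaussian Gradients, Many Devices and Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *over-the-air federated edge learning* (Air-FEEL), a multiple access channel adds up the gradients of $K$ devices. One-bit transmitters with error feedback have been reported to perform about as well as unquantized ones. We determine the exact price of one bit for i.i.d. Gaussian gradients and mean-squared error, in the limit of many devices, rounds and model entries, at bounded total SNR $\rho$. Compared with the best analog code on an unfaded channel, the price is a factor $\pi/2$ in SNR (1.96 dB). Under i.i.d. Rayleigh fading known to the devices, it is a factor $2$. The lower bound covers all encoders and decoders that do not use channel-output feedback, at every block length. It extends to feedback when $K\to\infty$ first. The bound is attained by sign quantization with error feedback in randomly rotated coordinates, at full power. In particular, with one bit per entry per round, fixed $\rho$ and no fading, the optimal normalized error accumulated over $T\le\exp(K^{o(1)})$ rounds is $(1+o(1))\ln^2\min\{K,T\}/(2\pi\rho)$, provided the model dimension grows faster than $\ln T$.

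**Index Terms:** Over-the-air computation, federated learning, one-bit quantization, error feedback, power control.

## I. Introduction

A federated learning server needs only the sum of the local gradients. Air-FEEL obtains this sum from the superposition of simultaneous transmissions [2]. The original proposal requires analog modulation, whereas practical radios use small constellations. This raises a basic question: how much accuracy is lost when every transmitted symbol is a single bit?

The information theory of *over-the-air computation* (AirComp) goes back to [4]. Structured codes can outperform uncoded transmission [4], [5], so an answer must allow nonlinear codes of arbitrary length. Order-wise limits for convex optimization under an average power constraint appear in [6], [7]. Digital constellations for computation are designed in [8], and limits of continuous one-symbol encoders are studied in [9]. Bounds that depend on the alphabet only through channel capacity show no loss for binary signaling at low SNR, where it achieves capacity to first order [10].

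One-bit Air-FEEL was introduced in [3]. Liu, Liu, Zhu, Shi and Zhong [1] added error feedback [11], [12] and optimized the transmit powers. They argued, from upper bounds and experiments, that their scheme, EFOBDA, is comparable to unquantized aggregation. Their work leaves open whether some loss is unavoidable and whether error feedback is the best use of a binary transmitter.

This paper answers both questions for Gaussian gradients, asymptotically in the numbers of devices, rounds and model entries. Let $h$ be the channel gain, with $\mathbb Eh^2\le1$, and put $\kappa=\frac2\pi(\mathbb Eh)^2$. The contributions are as follows.

- **A lower bound for arbitrary codes:** Without channel-output feedback, an amplitude-limited code of length $n$ is essentially no better than a linear analog code at SNR $\kappa\rho$ that also receives $O(\rho n/K)$ coordinates for free (Theorem 1). The model dimension may be arbitrarily larger than $K$.

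- **Optimality of error feedback:** A modification of EFOBDA attains this bound in two tasks. One is a single aggregate sent over many rounds (Theorem 2). The other is the running sum of gradients, with one bit per entry per round and any fixed SNR (Theorem 3).

- **Power control and constellations:** In these regimes, full power is optimal and channel inversion is not. A complex constellation with quarter-turn symmetry matters only through the perimeter of its convex hull (Corollaries 1 and 2).

Several ingredients are known. The constant $2/\pi$ is that of the little Grothendieck inequality [14]. It also governs one-bit mean estimation over noiseless links [15], [16] and sign autoencoders with linear decoders [17]. Random rotation before the sign is used in [16], and a related greedy iteration computes Kashin representations [18]. Errors caused by fading are fed back in [13]. The square-root filter and singular-value calculation for running sums come from private continual counting [19], [20]. The main new step is a reduction from arbitrary codes to linear ones that is uniform in the dimension. It combines a Bayesian covariance inequality [21] with weakly informative Gaussian observations, a device familiar from stochastic localization [22].

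*Organization:* Section II gives the model. Section III presents the transceiver and the main theorems. Section IV treats power control and constellations, and Section V concludes. Proofs are in the Appendix.

## II. System Model

### A. Learning Model

In round $t$, device $k\in\{1,\dots,K\}$ holds a gradient $\mathbf g_k^{(t)}\in\mathbb R^q$. We consider two aggregation tasks.

*Single aggregate.* Each device has one gradient $\mathbf g_k$, and $b$ rounds are available. The error of the server's estimate $\hat{\mathbf s}$ is

$$D=\frac1q\,\mathbb E\Big\|\frac1{\sqrt K}\sum_k\mathbf g_k-\hat{\mathbf s}\Big\|^2.$$

*Running sum.* A new gradient arrives in each of $T$ rounds, and encoding and decoding are causal. The *accumulated error* is

$$A=\frac1{Tq}\sum_{t=1}^T\mathbb E\Big\|\frac1{\sqrt K}\sum_{\tau\le t}\sum_k\mathbf g_k^{(\tau)}-\hat{\mathbf s}^{(t)}\Big\|^2.$$

With a constant learning rate, the model is an affine function of the running sum. Thus $A$ measures its distance from the model obtained by adding the same gradients exactly.

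### B. Communication Model

Each round provides $q$ real sub-channels. After phase compensation, the server receives

$$(\text{Over-the-air aggregation})\qquad \mathbf y^{(t)}=\sum_{k=1}^K\mathbf h_k^{(t)}\odot\mathbf x_k^{(t)}+\mathbf z^{(t)},\tag{1}$$

where $\odot$ is the entrywise product. The noise entries are i.i.d. $\mathcal N(0,N)$ with $N=K/\rho$. So $\rho$ is the total SNR.

A code is *one-bit* if its symbols lie in $\{-1,1\}$, and *peak-limited* if they lie in $[-1,1]$. The latter class includes every power control policy under the same peak constraint. The *analog benchmark* has $h\equiv1$ and arbitrary real symbols, with mean power at most $1$ per device over the block.

### C. Basic Assumptions

**Assumption 1** (*Gradients*). The gradients are independent $\mathcal N(0,I_q)$ vectors, independent of the gains and the noise.

**Assumption 2** (*Fading*). The gains are nonnegative, independent of the noise, and i.i.d. over devices, entries and rounds. All their moments are finite, $\mathbb Eh^2\le1$, and $\mu=\mathbb Eh>0$. Their law is fixed, and constants may depend on it.

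**Assumption 3** (*Codes*). Let $\Theta$ consist of all gains and any shared randomness. A device's symbols are arbitrary functions of its own gradients, private randomness and $\Theta$. The server's estimates are arbitrary functions of the channel outputs and $\Theta$.

Assumption 3 allows unlimited device memory and hence any local error feedback. It excludes feedback of channel outputs, which is treated in Proposition 1. Throughout,

$$\kappa=2\mu^2/\pi .$$

This equals $2/\pi$ without fading and $1/2$ under unit-power Rayleigh fading.

## III. One-Bit Aggregation with Rotated Error Feedback

### A. Transceiver Design

Fix an amplitude $0<\gamma<\sqrt\kappa$ and a slack $\delta>0$ such that

$$\gamma+2\delta\le(1-2\delta)\sqrt\kappa.\tag{2}$$

Device $k$ forms the vector that a linear analog scheme would send. This vector will be $\mathcal N(0,vI_q)$ with $v\le\gamma^2$. Let $\mathbf a_k^{(t)}$ be its projection onto the ball of radius $(\gamma+\delta)\sqrt q$.

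Let $O^{(t)}$ be independent, shared, uniformly random orthogonal matrices. Starting from $\mathbf e_k^{(0)}=0$, the device computes

$$\begin{aligned}
(\text{Error correction})\qquad&\mathbf u_k^{(t)}=\mathbf a_k^{(t)}+\mathbf e_k^{(t-1)},\\
(\text{One-bit quantization})\qquad&\mathbf x_k^{(t)}=\operatorname{sign}\big(O^{(t)}\mathbf u_k^{(t)}\big),\\
(\text{Error update})\qquad&\mathbf e_k^{(t)}=\mathbf u_k^{(t)}-O^{(t)\top}\big(\mathbf h_k^{(t)}\odot\mathbf x_k^{(t)}\big).
\end{aligned}\tag{3}$$

Ties are broken by fair coins. Compared with EFOBDA, the coordinates are rotated, and the device subtracts the signal that actually arrives. It needs only its own current gains, and the server needs none.

With $\mathbf e^{(t)}=\sum_k\mathbf e_k^{(t)}$, the server obtains

$$O^{(t)\top}\mathbf y^{(t)}=\sum_k\mathbf a_k^{(t)}+O^{(t)\top}\mathbf z^{(t)}+\mathbf e^{(t-1)}-\mathbf e^{(t)}.\tag{4}$$

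This is the output of an unfaded analog channel plus a telescoping term.

We may reserve a fixed set of at most $2\delta q$ sub-channels for another purpose. Their gains are then treated as zero in (3), and the server substitutes fresh $\mathcal N(0,N)$ noise for their outputs. Identity (4) still holds.

### B. Gradient Error Analysis

The unscaled sign is not a contractive compressor, as inputs near zero show. The usual error-feedback analysis is therefore replaced by a drift argument.

**Lemma 1.** Under Assumptions 1 and 2 and condition (2), with or without reserved sub-channels,

$$\mathbb E\|\mathbf e^{(t)}\|^2\le C_\delta Kq\qquad\text{for all }t,K,q.$$

In each round, the sum of the $K$ projection errors has second moment at most $2Ke^{-\delta^2q/2}$.

*Proof:* See Appendix A. ∎

### C. Lower Bound for Arbitrary Codes

Both tasks are instances of one problem. Device $k$ holds $s_k\sim\mathcal N(0,I_d)$, and there are $n$ scalar channel uses. The server estimates $WS$, where $S=K^{-1/2}\sum_ks_k$ and $W$ is a $d\times d$ matrix with singular values $\sigma_1\ge\dots\ge\sigma_d$. Define

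$$\mathcal D_r(W,E)=\min\Big\{\sum_{i>r}\frac{\sigma_i^2}{1+\lambda_i}:\ \lambda_i\ge0,\ \sum_i\lambda_i\le E\Big\}.$$

For $n\ge d$, the best linear analog code has error $\mathcal D_0(W,\rho n)$ [23]. The index $r$ removes the $r$ most important directions.

**Theorem 1.** Under Assumptions 1–3, let $K,n,d,\rho,W$ be arbitrary, let $\eta\in(0,1)$, and put $r=\lceil\rho n/(\eta^3K)\rceil$. Every peak-limited code, causal or not, has total mean-squared error at least

$$(1-\eta)^2\,\mathcal D_r\big(W,\ (\kappa+4\eta+1/K)\,\rho n\big).\tag{5}$$

Every code for the analog benchmark has error at least $(1-\eta)^2\mathcal D_r(W,\rho n)$.

*Proof:* See Appendix B. ∎

The $r$ free directions account for digital computation codes, which can deliver a few sums very accurately. On the remaining directions, only the correlation of each symbol with a Gaussian projection of the source matters. For a symbol in $[-1,1]$, this correlation is at most $\sqrt{2/\pi}$.

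**Proposition 1** (*Channel-output feedback*). Keep Assumptions 1–3, but let each symbol also depend on all earlier channel outputs. For fixed $n,d,\rho,W$, the smallest error of a peak-limited code is at least $\mathcal D_0(W,\kappa\rho n)-o(1)$ as $K\to\infty$.

*Proof:* See Appendix C. ∎

### D. Optimal Aggregation Error

A star denotes the infimum over all codes of the indicated class.

**Theorem 2** (*Single aggregate*). Under Assumptions 1–3, let $K,b\to\infty$ with $\rho$ bounded above, $b\rho/K\to0$ and $q/\ln(2+b\rho)\to\infty$. Then

$$D^*_{\text{one-bit}}=\frac{1+o(1)}{1+\kappa b\rho},\qquad D^*_{\text{analog}}=\frac{1+o(1)}{1+b\rho}.$$

The first formula also holds for peak-limited codes.

*Proof:* See Appendix D. ∎

**Theorem 3** (*Running sum*). Under Assumptions 1–3, fix $\rho>0$. Let $m=\min\{K,T\}\to\infty$ with $\ln\ln T=o(\ln K)$ and $q/\ln T\to\infty$. Then

$$A^*_{\text{one-bit}}=(1+o(1))\frac{\ln^2m}{\pi^2\kappa\rho},\qquad A^*_{\text{analog}}=(1+o(1))\frac{\ln^2m}{\pi^2\rho}.$$

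The first formula also holds for peak-limited codes.

*Proof:* See Appendix E. ∎

The scheme for Theorem 3 feeds a half-order sum of past gradients into (3). When $T$ is much larger than $K$, it also sends occasional digital checkpoints.

**Remark 1** (*One-bit versus analog*). Without fading, the loss is exactly $\pi/2$ in SNR. Theorem 2 allows $\rho\to0$ with $b\rho$ fixed, so the loss persists where binary signaling is lossless for data transmission. It comes entirely from the amplitude limit: with error feedback, two levels are asymptotically as good as the whole interval $[-1,1]$.

**Remark 2** (*Noise accumulation*). The receivers in [1], [2] add up scaled channel outputs, so at a fixed scaling their accumulated noise variance grows linearly in $T$. Theorem 3 reduces this to a squared logarithm with the same number of symbols per round.

**Remark 3** (*Feedback*). By Proposition 1, the one-bit formulas in both theorems remain valid with channel-output feedback if $K\to\infty$ is taken before the other limits.

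## IV. Power Control and Constellation Optimization

### A. Power Control

**Corollary 1.** Suppose each one-bit symbol is scaled by $p(h)\in[0,1]$, where $p$ is a fixed function of its own gain and $\mathbb E[hp(h)]>0$. Then the one-bit formulas of Theorems 2 and 3 hold, under the same hypotheses, with $\kappa$ replaced by

$$\kappa_p=\frac2\pi\big(\mathbb E[hp(h)]\big)^2.$$

We have $\kappa_p<\kappa$ unless $p(h)=1$ almost surely on $\{h>0\}$.

*Proof:* Apply the theorems to the gains $hp(h)$. ∎

Thus truncated channel inversion strictly lowers the effective SNR. Recursion (3) repairs amplitude misalignment in later rounds, so backing off to align the devices only wastes energy. By the peak-limited formulas, policies that depend on the data or on other devices' gains cannot beat full power in these regimes either.

### B. Constellations

Let $q$ be even, and pair the sub-channels into complex ones. Each pair has one gain, i.i.d. over pairs, and carries $\sqrt2\,x$ with $x\in\mathcal X$.

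**Corollary 2.** Let $\mathcal X\ne\{0\}$ be a nonempty compact subset of the unit disk that is invariant under rotation by $90^\circ$. Let $\Pi$ be the perimeter of its convex hull. Under the hypotheses of Theorems 2 and 3, the optimal errors are given by the one-bit formulas with $\kappa$ replaced by

$$\kappa_{\mathcal X}=\frac{\mu^2\Pi^2}{16\pi}.$$

*Proof:* See Appendix F. ∎

At equal peak power, every square QAM therefore has the same effective SNR as QPSK. Since $\Pi\le2\pi$, no constellation in this class gains more than $\pi^2/8$, or 0.91 dB, over one bit per real dimension.

## V. Conclusion

For Gaussian gradients and many devices and rounds, one-bit AirComp behaves like analog AirComp with the SNR multiplied by $\frac2\pi(\mathbb Eh)^2$. Error feedback at full power attains this limit.

These results concern aggregation error with exogenous gradients, and we do not derive a convergence rate for a general loss. Two cases also remain open. The first is channel-output feedback when the dimension grows with $K$. The second is a single aggregate with $b$ and $\rho$ both fixed. For $b=1$ and large $K$ and $q$, Theorem 1 and plain sign transmission place the optimum between $1/(1+\kappa\rho)$ and $1-\kappa\rho/(1+\rho)$. These agree only to first order in $\rho$.

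## Appendix

### A. Proof of Lemma 1

Fix a device and drop its index. Put

$$X_t=\frac{\|\mathbf e^{(t)}\|}{\sqrt q},\qquad U_t=\frac{\|\mathbf u^{(t)}\|}{\sqrt q},\qquad H_t=\frac{\|\mathbf h^{(t)}\|^2}{q},\qquad B_t=\frac1{\sqrt q}\sum_ih^{(t)}[i]\,|\vartheta_t[i]|,$$

where $\vartheta_t=O^{(t)}\mathbf u^{(t)}/\|\mathbf u^{(t)}\|$. If $\mathbf u^{(t)}=0$, let $\vartheta_t$ be an independent uniform unit vector. Given the past, $\vartheta_t$ is uniform on the sphere, so the pairs $(B_t,H_t)$ are i.i.d. Also $0\le B_t\le\sqrt{H_t}$, and all moments of $H_t$ are bounded uniformly in $q$.

For $\zeta\sim\mathcal N(0,I_q)$ we have $\mathbb E|\vartheta_t[1]|=\sqrt{2/\pi}/\mathbb E\|\zeta\|\ge\sqrt{2/(\pi q)}$. Hence

$$\mathbb EB_t\ge(1-2\delta)\sqrt\kappa,\qquad X_t^2\le U_t^2-2U_tB_t+H_t,\tag{6}$$

where the second relation follows by expanding (3).

If $U_t\le1/\delta$, which holds for $t=1$, then $X_t\le1/\delta+\sqrt{H_t}$. Otherwise,

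$$X_t\le\frac{X_t^2+U_t^2}{2U_t}\le U_t-B_t+\frac{\delta H_t}2\le X_{t-1}+\xi_t,\qquad \xi_t=\gamma+\delta-B_t+\frac{\delta H_t}2.$$

By (2) and (6), $\mathbb E\xi_t\le-\delta/2$. Let $M_j=\sum_{t-j<i\le t}(\xi_i-\mathbb E\xi_i)$. Going back to the last round with $U\le1/\delta$ gives

$$X_t\le\frac1\delta+\max_{0\le j<t}\Big(\sqrt{H_{t-j}}+M_j-\frac{j\delta}2\Big).$$

For $j\ge1$, the moment inequality for i.i.d. sums gives $\mathbb E(\sqrt{H_{t-j}}+M_j)^8\le Cj^4$. Since $(y-a)_+^2\le y^8/a^6$ for $a>0$, the maximum has second moment at most

$$\mathbb EH_t+\sum_{j\ge1}\frac{Cj^4}{(j\delta/2)^6}<\infty.$$

So $\mathbb EX_t^2\le C_\delta$.

Before projection, the input has norm with mean at most $\gamma\sqrt q$. This norm is a $1$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, the projection error exceeds $x$ in norm with probability at most $e^{-\delta^2q/2}e^{-x^2/2}$. Its second moment is therefore at most $2e^{-\delta^2q/2}$.

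Finally, condition on $\Theta$. Both kinds of error are independent across devices. They have mean zero, because they change sign when the device's gradients and tie-breaking coins do. Their second moments therefore add. ∎

### B. Proof of Theorem 1

We first record a covariance inequality.

**Lemma 2.** Let $S\sim\mathcal N(0,I_d)$ and let $\varphi$ be its conditional mean given some observation. Let $G$ be square integrable with $\mathbb E[SG^\top]=0$, and put $F=\mathbb E[\varphi(S-G)^\top]$. Suppose $\|Fu\|\le\eta\|u\|$, with $\eta<1$, on a subspace $\mathcal U$ of codimension $r$. Let $P$ be the orthogonal projection onto $\mathcal U$. Then

$$\mathbb E\|W(S-\varphi)\|^2\ge(1-\eta)^2\,\mathcal D_r\big(W,\mathbb E\|PG\|^2\big).$$

*Proof:* Let $m_1\le\dots\le m_d$ be the eigenvalues of $M=\operatorname{Cov}(S-\varphi)$. Let $\lambda_1\ge\dots\ge\lambda_{d-r}$ be those of $P\,\mathbb E[GG^\top]P$ on $\mathcal U$. Note that $\mathbb E[(S-\varphi)(S-G)^\top]=I-F$.

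Fix $j$, and let $\mathcal U_j\subseteq\mathcal U$ be spanned by the eigenvectors for $\lambda_j,\dots,\lambda_{d-r}$. The map $I-F$ is injective on $\mathcal U$, so $(I-F)\mathcal U_j$ has dimension $d-r-j+1$. It therefore meets the span of the first $r+j$ eigenvectors of $M$ in a nonzero vector $a=(I-F)u$, with $u\in\mathcal U_j$. By Cauchy–Schwarz,

$$\|a\|^2=\mathbb E\big[\langle a,S-\varphi\rangle\langle u,S-G\rangle\big]\le\sqrt{m_{r+j}}\,\|a\|\,\sqrt{1+\lambda_j}\,\|u\|.$$

Since $\|a\|\ge(1-\eta)\|u\|$, we get $m_{r+j}\ge(1-\eta)^2/(1+\lambda_j)$. The trace inequality $\operatorname{tr}(WMW^\top)\ge\sum_i\sigma_i^2m_i$ and the identity $\sum_j\lambda_j=\mathbb E\|PG\|^2$ finish the proof. ∎

In Steps 1–3, all expectations are conditional on $\Theta$. Let $v_k\in\mathbb R^n$ be the received contribution of device $k$, so that $Y=\sum_kv_k+Z$. The pairs $(s_k,v_k)$ are independent. The best estimate of $WS$ is $W\varphi$, where $\varphi=\mathbb E[S\mid Y]$.

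*Step 1: A weak observation of each device.* Take independent $\xi_k\sim\mathcal N(0,I_n)$ and define

$$Z_k=\eta Z+\sqrt{\eta(1-\eta)N}\,\xi_k,\qquad U_k=v_k+Z_k,\qquad\hat s_k=\mathbb E[s_k\mid U_k].$$

Then $Z_k\sim\mathcal N(0,\eta NI_n)$, and $Z-Z_k$ is independent of $Z_k$. Hence $Y-U_k$ is independent of $(s_k,v_k,Z_k)$. It follows that

$$\mathbb E[\varphi s_k^\top]=\mathbb E[\varphi\hat s_k^\top].\tag{7}$$

A probability measure with mean $a$ has relative entropy at least $\|a\|^2/2$ from the standard Gaussian. Apply this to the posterior of $s_k$, and then use the Gaussian channel bound:

$$\mathbb E\|\hat s_k\|^2\le2I(s_k;U_k)\le2I(v_k;U_k)\le\frac{\mathbb E\|v_k\|^2}{\eta N}.\tag{8}$$

Let $\Gamma=K^{-1}\sum_k\operatorname{Cov}(\hat s_k)$. Let $\mathcal U$ be spanned by its eigenvectors with eigenvalue at most $\eta^2$. The codimension $r_\Theta$ of $\mathcal U$ satisfies

$$r_\Theta\le\frac{\operatorname{tr}\Gamma}{\eta^2}\le\frac1{\eta^3KN}\sum_k\mathbb E\|v_k\|^2.\tag{9}$$

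*Step 2: Replacing the sum by a function of the noise.* Put

$$\hat S=K^{-1/2}\sum_k\hat s_k,\qquad G=\mathbb E[\hat S\mid Z].$$

The vector $G$ has mean zero and is independent of $S$. Given $Z$, the $\hat s_k$ are independent, so $\operatorname{Cov}(\hat S-G)\preceq\Gamma$. By (7),

$$F=\mathbb E[\varphi(S-G)^\top]=\mathbb E[\varphi(\hat S-G)^\top].$$

Since $\operatorname{Cov}\varphi\preceq I$, we obtain $\|Fu\|^2\le u^\top\Gamma u\le\eta^2\|u\|^2$ for $u\in\mathcal U$. Thus Lemma 2 applies.

*Step 3: The energy of $G$.* We have $\mathbb E[\hat s_k\mid Z]=\mathbb E\big[\mathbb E[\hat s_k\mid Z_k]\mid Z\big]$. Corresponding coordinates of $Z_k$ and $Z$ have correlation $\sqrt\eta$. By Mehler's formula, the outer expectation multiplies the norm of the Hermite component of degree $j$ by $\eta^{j/2}$.

Write $G=BZ/\sqrt N+G'$, where $G'$ collects the degrees $j\ge2$. The triangle inequality, Cauchy–Schwarz and (8) give

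$$\mathbb E\|G\|^2\le\frac1N\sum_k\mathbb E\|v_k\|^2,\qquad\mathbb E\|G'\|^2\le\frac\eta N\sum_k\mathbb E\|v_k\|^2.\tag{10}$$

To identify $B$, note that

$$\mathbb E[\hat s_kZ^\top]=\mathbb E[\hat s_kZ_k^\top]=\mathbb E[\hat s_k(U_k-v_k)^\top]=\mathbb E[(s_k-\hat s_k)v_k^\top].$$

Therefore $B=(KN)^{-1/2}\sum_k\mathbb E[(s_k-\hat s_k)v_k^\top]$.

Now let the code be peak-limited, so that $|v_k[\tau]|\le h_k[\tau]$. For every unit vector $u$,

$$\mathbb E\big[\langle u,s_k\rangle v_k[\tau]\big]\le h_k[\tau]\,\mathbb E|\langle u,s_k\rangle|=h_k[\tau]\sqrt{2/\pi}.\tag{11}$$

If also $u\in\mathcal U$, Cauchy–Schwarz gives

$$\sum_k\big|\mathbb E[\langle u,\hat s_k\rangle v_k[\tau]]\big|\le\eta\sqrt K\Big(\sum_kh_k[\tau]^2\Big)^{1/2}.$$

So column $\tau$ of $B$ satisfies

$$\|PB_\tau\|\le\sqrt\rho\left[\sqrt{\frac2\pi}\,\frac1K\sum_kh_k[\tau]+\eta\Big(\frac1K\sum_kh_k[\tau]^2\Big)^{1/2}\right].\tag{12}$$

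*Step 4: Averaging over $\Theta$.* Unconditionally, $\mathbb E\|v_k\|^2\le n$, so (9) gives $\mathbb Er_\Theta\le\rho n/(\eta^3K)$.

The first term in the bracket of (12) has second moment at most $\min\{1,\kappa+1/K\}$. The second has second moment at most $\eta^2$. Hence $\mathbb E\|PB_\tau\|^2\le\rho(\kappa+1/K+3\eta)$. By (10) and orthogonality of Hermite components,

$$\mathbb E\|PG\|^2\le(\kappa+1/K+4\eta)\rho n.$$

For the analog benchmark, the first bound in (10) gives $\mathbb E\|PG\|^2\le\rho n$.

It remains to average Lemma 2. Lagrange duality gives

$$\mathcal D_r(W,E)=\sup_{\nu>0}\Big[\sum_{i>r}\psi_\nu(\sigma_i)-\nu E\Big],\qquad\psi_\nu(\sigma)=\min_{\lambda\ge0}\Big(\frac{\sigma^2}{1+\lambda}+\nu\lambda\Big).$$

The numbers $\psi_\nu(\sigma_i)$ are nonnegative and nonincreasing in $i$. Their tail sum, interpolated linearly, is thus convex and nonincreasing in $r$. Jensen's inequality for each $\nu$, followed by the supremum over $\nu$, proves both claims. ∎

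### C. Proof of Proposition 1

Include the private randomness in $\Theta$, which can only help the server. Device $k$ then contributes $v_{k\tau}(s_k;Y)$ at channel use $\tau$. This depends on $Y$ only through earlier outputs.

Let $\Phi$ be the standard Gaussian measure on $\mathbb R^d$, and put

$$c_{k\tau}=\int s\,v_{k\tau}(s;Y)\,\Phi(ds),\qquad G_k=\frac1N\sum_\tau c_{k\tau}Z[\tau],\qquad G=\frac1{\sqrt K}\sum_kG_k.$$

By (11), $\|c_{k\tau}\|\le h_k[\tau]\sqrt{2/\pi}$. The noise $Z[\tau]$ is independent of the sources, of $\Theta$ and of the earlier outputs. Therefore

$$\mathbb E[SG^\top]=0,\qquad\mathbb E\|G\|^2\le(\kappa+1/K)\rho n.$$

Given $\Theta$, $Y$ and the other sources, the values $V_\tau=v_{k\tau}(s_k;Y)+Z[\tau]$ are known. The posterior of $s_k$ is proportional to $e^{\ell(s)}\Phi(ds)$, where

$$\ell(s)=\frac1N\sum_\tau\Big(v_{k\tau}(s;Y)V_\tau-\tfrac12v_{k\tau}(s;Y)^2\Big),\qquad|\ell|\le L:=\frac1N\sum_\tau\big(h_k[\tau]\,|Z[\tau]|+2h_k[\tau]^2\big).$$

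Its mean $\bar s_k$ equals $\int s\ell\,d\Phi+O(L^2)$. For $L\le1$, this follows by Taylor expansion and the bound $\|\int sf\,d\Phi\|\le\sup|f|$. For $L>1$, the posterior has relative entropy at most $2L$, so $\|\bar s_k\|\le2\sqrt L$ and the claim holds again.

Moreover, $\int s\ell\,d\Phi=G_k+O(\sum_\tau h_k[\tau]^2/N)$. Since $\mathbb EL^4=O(N^{-2})$, we get $\|\bar s_k-G_k\|_{L^2}=O(1/N)$, uniformly over codes. With $\varphi=\mathbb E[S\mid Y,\Theta]$,

$$F=K^{-1/2}\sum_k\mathbb E[\varphi(\bar s_k-G_k)^\top]=O(K^{-1/2}).$$

Lemma 2 with $r=0$ and continuity of $\mathcal D_0$ in $E$ complete the proof. ∎

### D. Proof of Theorem 2

*Lower bounds.* Apply Theorem 1 with $W=I_q$ and $n=bq$. For fixed $\eta$ we have $r/q\to0$, and by convexity

$$\mathcal D_r(I_q,E)=\frac{q-r}{1+E/(q-r)}.$$

Take the limit, and then let $\eta\to0$.

*Upper bounds.* Analog repetition with the optimal linear receiver has error $1/(1+b\rho)$.

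For one bit, run (3) for $b$ rounds with the projection of $\gamma\mathbf g_k$ as input. Sum (4) over the rounds and divide by $b\gamma\sqrt K$. The result is $S$, plus independent Gaussian noise of variance $1/\lambda$ per entry, where $\lambda=\gamma^2b\rho$, plus a perturbation. By Lemma 1, the perturbation has mean square $O_{\gamma,\delta}(b^{-2}+e^{-\delta^2q/2})$ per entry. Under the hypotheses, this is $o(1/(1+b\rho))$.

Multiplying by $\lambda/(1+\lambda)$ gives $D\le(1+o(1))/(1+\lambda)$. Finally let $\gamma\uparrow\sqrt\kappa$. ∎

### E. Proof of Theorem 3

*Lower bounds.* Here $n=d=Tq$, and $W$ is the lower triangular all-ones $T\times T$ matrix tensored with $I_q$. Its singular values, each of multiplicity $q$, are [20]

$$\Big(2\sin\frac{(2j-1)\pi}{4T+2}\Big)^{-1}\ge\frac T{\pi j},\qquad j=1,\dots,T.$$

Put $j_0=\lceil\rho T/(\eta^3K)\rceil$ and $j_1=\lfloor\eta T\rfloor$, so that $r\le j_0q$. Keep only the indices $j_0<j\le j_1$ in $\mathcal D_r$. Cauchy–Schwarz gives, for any $c>0$,

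$$\frac{\mathcal D_r(W,c\rho Tq)}{Tq}\ge\frac1{\pi^2(\eta+c\rho)}\Big(\sum_{j_0<j\le j_1}\frac1j\Big)^2.$$

The sum is at least $\ln m-O_{\eta,\rho}(1)$. Apply Theorem 1, take the limit, and let $\eta\to0$.

*Upper bound within an epoch.* Divide time into epochs of length $T_0$, chosen below. At the start of each epoch, reset the errors in (3) and restart the index $t$.

Let $c_j=4^{-j}\binom{2j}j$. Then $\sum_jc_jz^j=(1-z)^{-1/2}$, and $c_j^2\le1/(\pi j)$ for $j\ge1$. Hence

$$V:=\sum_{j<T_0}c_j^2\le\frac{\ln T_0}\pi+2.$$

The input to (3) is the projection of $\gamma V^{-1/2}\sum_{j<t}c_j\mathbf g_k^{(t-j)}$. The server computes

$$\frac{\sqrt V}{\gamma\sqrt K}\sum_{j<t}c_j\,O^{(t-j)\top}\mathbf y^{(t-j)}.$$

The two filters compose to $(1-z)^{-1}$. By (4), the result is the normalized running sum within the epoch plus three errors, with the following root-mean-square sizes per entry.

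1. Channel noise contributes at most $V/(\gamma\sqrt\rho)$.
2. The errors $\mathbf e^{(t)}$ pass through $(1-z)^{1/2}$, whose coefficients have absolute sum $2$. By Lemma 1 they contribute $O_{\gamma,\delta}(\sqrt V)$.
3. Projection contributes $O_\gamma(\sqrt V\,Te^{-\delta^2q/4})=o(\sqrt V)$.

The total is at most

$$\varepsilon:=\frac V{\gamma\sqrt\rho}+O_{\gamma,\delta}(\sqrt V).$$

*Checkpoints.* Reserve $\lceil\delta q\rceil\le2\delta q$ sub-channels. At the end of an epoch, each device rounds each entry of its full running sum to the nearest integer in $[-T^2,T^2]$. The rounding errors are independent across devices, have mean zero, and have variance at most $1$. After adding $T^2$, each integer has $\ell=O(\ln T)$ binary digits.

All devices send a given digit simultaneously, as $\pm1$, in $J$ reserved channel uses. Given the gradients, the outputs divided by $\mu$ are independent. Their mean is the integer sum of the symbols, and their variance is at most $K(1+1/\rho)/\mu^2$. For a suitable $J=\Theta_\rho(K\ln T)$ with $J\ge K$, a rounded median of means recovers that sum with failure probability at most $T^{-6}$.

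A checkpoint takes at most $T_1=\ell J\lceil1/\delta\rceil$ rounds. Set

$$T_0=\min\{T,\lceil T_1/\delta\rceil\}.$$

Since $\ln\ln T=o(\ln K)$, we have $\ln T_0\le(1+o(1))\ln m$.

Checkpoints are needed only if $T>T_0$, and then $K\le T$. The server clips each decoded entry to $[-KT^2,KT^2]$. Decoding failures then add at most $4KT^4\ell T^{-6}=o(1)$ to the normalized mean-squared error. So each checkpoint has error $O(1)$.

*Combining the estimates.* The server adds its within-epoch estimate to the latest checkpoint. While that checkpoint is still in transit, it uses the preceding one and two within-epoch estimates. This happens in at most a fraction $\delta$ of the rounds. Therefore

$$A\le(1+3\delta)\big(\varepsilon+O(1)\big)^2\le(1+3\delta+o(1))\frac{\ln^2m}{\pi^2\gamma^2\rho}.$$

Let $\delta\to0$ and $\gamma\uparrow\sqrt\kappa$, subject to (2).

*The analog benchmark.* Send the unprojected inputs directly, with $\gamma^2=1-4\delta$. Reserve every $\lceil1/\delta\rceil$-th round for checkpoint digits, and add the input of that round to the next transmission in the epoch. The server substitutes fresh noise for the reserved outputs.

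The mean power is at most $\gamma^2(1+3\delta)+\delta\le1$. Identity (4) holds with $O^{(t)}=I$ and with $\mathbf e_k^{(t)}$ equal to the deferred input or zero. The same calculation applies, and $\gamma\to1$ as $\delta\to0$. ∎

### F. Proof of Corollary 2

The alphabet enters the proofs only through the power bound, (11), (6) and the checkpoint digits. By Cauchy's perimeter formula, a planar compact convex set $\mathcal C$ satisfies

$$\mathbb E\max_{x\in\mathcal C}\langle\zeta,x\rangle=\frac{\operatorname{Per}(\mathcal C)}{2\sqrt{2\pi}},\qquad\zeta\sim\mathcal N(0,I_2).$$

*Lower bound.* Test each pair of columns of $PB$ against a $d\times2$ matrix $U$ with columns in $\mathcal U$ and $\|U\|_F=1$. Put $Q=U^\top U$. The right side of (11) becomes

$$h\,\sqrt2\,\frac{\operatorname{Per}(Q^{1/2}\operatorname{conv}\mathcal X)}{2\sqrt{2\pi}}.$$

For a polygon, this perimeter is a sum of terms $\sqrt{e^\top Qe}$ over the edges $e$, so it is concave in $Q$. Concavity in general follows by approximation.

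The perimeter is unchanged when $Q$ is conjugated by a quarter turn, and the average of $Q$ and this conjugate is $I/2$. The expression is therefore at most $h\Pi/(2\sqrt{2\pi})$. Its square, divided between two real symbols, is $h^2\Pi^2/(16\pi)$. The term involving $\hat s_k$ likewise gains a factor $\sqrt2$ per pair. Step 4 thus gives (5) with $\kappa_{\mathcal X}$.

*Upper bound.* In (3), let each pair carry $\sqrt2$ times a point of $\mathcal X$ that maximizes the inner product with the corresponding pair of $O^{(t)}\mathbf u_k^{(t)}$, breaking ties symmetrically. Define $B_t$ with these maxima in place of the absolute values. Then

$$\mathbb EB_t\ge(1-2\delta)\,\frac q2\cdot\frac{\mu\sqrt2}q\cdot\frac\Pi{2\sqrt{2\pi}}=(1-2\delta)\sqrt{\kappa_{\mathcal X}},$$

so (6) holds with $\kappa_{\mathcal X}$. Checkpoint digits use two antipodal points of $\mathcal X$ on reserved pairs, which changes $J$ and $T_1$ only by constant factors. ∎

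## References

[1] Y. Liu, D. Liu, G. Zhu, Q. Shi, and C. Zhong, "Over-the-air federated edge learning with error-feedback one-bit quantization and power control," arXiv:2303.11319, 2023.

[2] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, vol. 19, no. 1, 2020.

[3] G. Zhu, Y. Du, D. Gündüz, and K. Huang, "One-bit over-the-air aggregation for communication-efficient federated edge learning: Design and convergence analysis," *IEEE Trans. Wireless Commun.*, vol. 20, no. 3, 2021.

[4] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 53, no. 10, 2007.

[5] R. Soundararajan and S. Vishwanath, "Communicating linear functions of correlated Gaussian sources over a MAC," *IEEE Trans. Inf. Theory*, vol. 58, no. 3, 2012.

[6] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222, 2021.

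[7] S. K. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371, 2023.

[8] S. Razavikia, J. M. B. da Silva Jr., and C. Fischione, "ChannelComp: A general method for computation by communications," *IEEE Trans. Commun.*, 2024.

[9] S. Razavikia, "It takes two moments: Rigidity and limits of continuous encoders for over-the-air computation," arXiv:2610.21536, 2026.

[10] S. Verdú, "Spectral efficiency in the wideband regime," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, 2002.

[11] F. Seide, H. Fu, J. Droppo, G. Li, and D. Yu, "1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs," in *Interspeech*, 2014.

[12] S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi, "Error feedback fixes SignSGD and other gradient compression schemes," in *ICML*, 2019.

[13] M. M. Amiri and D. Gündüz, "Federated learning over wireless fading channels," *IEEE Trans. Wireless Commun.*, vol. 19, no. 5, 2020.

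[14] R. E. Rietz, "A proof of the Grothendieck inequality," *Israel J. Math.*, vol. 19, 1974.

[15] A. Kipnis and J. C. Duchi, "Mean estimation from one-bit measurements," *IEEE Trans. Inf. Theory*, 2022.

[16] S. Vargaftik, R. Ben-Basat, A. Portnoy, G. Mendelson, Y. Ben-Itzhak, and M. Mitzenmacher, "DRIVE: One-bit distributed mean estimation," in *NeurIPS*, 2021.

[17] A. Shevchenko, K. Kögler, H. Hassani, and M. Mondelli, "Fundamental limits of two-layer autoencoders, and achieving them with gradient methods," in *ICML*, 2023.

[18] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, vol. 56, no. 7, 2010.

[19] H. Fichtenberger, M. Henzinger, and J. Upadhyay, "Constant matters: Fine-grained error bound on differentially private continual observation," in *ICML*, 2023.

[20] M. Henzinger, J. Upadhyay, and S. Upadhyay, "Almost tight error bounds on differentially private continual counting," in *SODA*, 2023.

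[21] E. Weinstein and A. J. Weiss, "A general class of lower bounds in parameter estimation," *IEEE Trans. Inf. Theory*, vol. 34, no. 2, 1988.

[22] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, 2022.

[23] K.-H. Lee and D. P. Petersen, "Optimal linear coding for vector channels," *IEEE Trans. Commun.*, vol. 24, no. 12, 1976.
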